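# The Optimal Trade-off Between Obstacle Motion and Agent Detour for Separated Discs in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Environment optimization moves obstacles so that agents can travel more efficiently. We determine, up to constant factors, how much efficiency a given amount of obstacle motion buys. Our setting has $n$ labeled agents and any number of movable obstacles. All are centrally controlled unit discs in the unbounded plane, with centers at least $4$ apart at the start and at the end. An agent's detour is its traveled distance minus its straight-line distance; time is not optimized. If obstacles may travel a distance $B$ on average, where $B$ exceeds an absolute constant, the optimal mean detour on a worst-case instance is
$$\Theta\Big(\sqrt{\log n}+\frac{\log n}{B}\Big).$$
The first term remains when there are no obstacles, so the worst-case price of collision avoidance is $\Theta(\sqrt{\log n})$ per agent. On the hard instances, offline optimization leaves mean detour $\Omega(\log n)$ even when obstacles may travel a small constant times $\sqrt n$ on average. For prioritized agents, one randomized plan achieves the bound in expectation for each agent, with $n$ replaced by one plus that agent's rank.

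## I. Introduction

A reconfigurable environment can make way for the agents that cross it. Gao and Prorok [1], [2] therefore treat the obstacle layout as a decision variable, and weigh navigation performance against the cost of changing the layout. They give sufficient conditions for all agents to arrive, and they explore the trade-off itself by reinforcement learning.

Their formulation raises three quantitative questions. How much detour does a unit of obstacle motion save? Is it better to move obstacles during navigation or beforehand? What can be promised to an important agent when many less important ones share the space?

We answer these questions for separated unit discs in the plane, under centralized control and with traveled distance as the metric. Our contributions are the following.

(i) We show that the worst-case optimal mean detour is $\Theta(\sqrt{\log n}+(\log n)/B)$ for every obstacle budget $B$ above an absolute constant. The lower bound allows arbitrary simultaneous motion.

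(ii) We show that, without obstacles, the minimum total distance exceeds the sum of straight-line distances by $O(n\sqrt{\log n})$, and that some instances need this much.

(iii) We separate online from offline optimization. On one family of instances, an online budget $O(\sqrt{\log n})$ gives mean detour $O(\sqrt{\log n})$. An offline budget $c\sqrt n$, for a small constant $c$, leaves $\Omega(\log n)$.

(iv) We give the agent of priority rank $i$ an expected detour $O(\sqrt{\log(i+1)}+\log(i+1)/B)$, however many agents there are. Among guarantees that are nondecreasing in rank, this is optimal at every sufficiently large rank.

**Related work.** The analysis in [1] uses a deformable obstacle region, and its distance bound for rank $i$ can grow linearly in $i$. We use rigid obstacles and charge for their motion, in line with the optimization problem of [1]. Later work co-optimizes layouts with policies or trajectories [3], [4]. Algorithms for planning with movable obstacles appear in [5]–[7]. We know of no earlier matching bounds for the trade-off studied here.

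For unlabeled separated discs, Solovey et al. [8] come within an additive $4n$ of the optimal total distance, and Farhana et al. [9] study weaker separation assumptions. For labeled discs, the closest result is the constant-factor approximation of Agarwal et al. [10], in which waiting agents step aside for each traveler. These works allow fixed polygonal obstacles, which we do not. In the open plane, we replace the constant factor by an additive term of optimal order. Demaine et al. [11] study execution time instead of distance.

Our routes build on Aldous and Kendall [12], who showed that Poisson lines carry paths with logarithmic excess length; see also [13]. Their $\Omega(\sqrt{\log n})$ lower bound concerns static networks of limited length and involves no collisions. Our initial parking step uses the assignment argument of Turpin et al. [14]. Our lower bound draws on the ideas of $L^2$ tube estimates [15] and velocity averaging [16]; the estimate we need is proved here.

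## II. Problem Formulation

There are $n$ agents $A_1,\dots,A_n$, listed in decreasing priority, and $m\ge0$ movable obstacles. All are unit discs in $\mathbb R^2$. Agent $A_i$ has start $s_i$ and destination $d_i$. Obstacle $j$ starts at $o_j$.

**Assumption 1.** The points $s_1,\dots,s_n,o_1,\dots,o_m$ are pairwise at least $4$ apart, and so are the points $d_1,\dots,d_n,o_1,\dots,o_m$.

This is the spacing that [1] assumes between agents. Starts and destinations may coincide. Every *instance* below satisfies Assumption 1.

A *plan* gives each disc a continuous trajectory of finite length on a common time interval. Centers must stay at least $2$ apart, and each agent must end at its destination. A plan is *offline* if all obstacle motion ends before any agent moves. Unrestricted plans are called *online*. Our constructions return every obstacle to its initial position, but our lower bounds do not require this.

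The *detour* $e_i$ is the distance traveled by $A_i$ minus $\|s_i-d_i\|$. Let $b_j$ be the distance traveled by obstacle $j$. Write $\bar e$ and $\bar b$ for the means, with $\bar b=0$ if $m=0$.

**Problem 1 (Unprioritized trade-off).** Given $B$, minimize $\bar e$ subject to $\bar b\le B$.

**Problem 2 (Prioritized trade-off).** Given $B$, find the smallest bounds $C_1\le C_2\le\cdots$ such that every instance has a randomized plan with $\mathbb E\,b_j\le B$ and $\mathbb E\,e_i\le C_i$ for all $i,j$.

Every realization of a randomized plan must itself be a plan. We write $X\lesssim Y$ for $X\le CY$. The symbols $c$, $C$, $B_0$ and $n_0$ denote positive absolute constants.

Sections III and IV solve Problems 1 and 2 up to constant factors, for $B\ge B_0$ and for large $n$ or rank. Section V describes the plan. The proofs are in the appendices.

## III. Detour of Unprioritized System

All our lower bounds use one family of instances. For large $n$, let $\nu$ be the largest power of two with $2\nu^{20}\le n$, and put $N=\nu^{10}$. Thus $N^2=\Theta(n)$. The instance $\mathcal H_n$ consists of the following discs, where $u,v$ are integers.

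- There are $N^2$ agents called *travelers*. They start at the points $(8u,8v)\in[-4N,4N)^2$ and have displacement $16N(1,q)$, where $q=(u\bmod\nu^6)/\nu^6$.
- There are $N^2/64$ agents called *residents*. They go from $(8u+4,8v)$ to $(8u,8v+4)$, for $0\le u,v<N/8$.
- There are $N^2/64$ obstacles, at $(8u+4,8v+4)$ for $0\le u,v<N/8$.
- The remaining agents start and end at distinct unused points of $4\mathbb Z^2$.

All these positions are distinct points of $4\mathbb Z^2$, so Assumption 1 holds. The main estimate says that discs with little freedom to move force the travelers to bend.

**Proposition 1.** *Let $n\ge n_0$ and $1\le B\le\log N$. Consider a collision-free motion that takes the travelers of $\mathcal H_n$ from their starts to their destinations. Suppose that at least $N^2/256$ other unit discs begin with centers in $[0,N)^2$ and travel at most $B$ each. Then the travelers have mean detour at least $c(\log N)/B$.*

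*Proof.* See Appendix A. ∎

### A. Offline Environment Optimization

**Theorem 1.** *For $n\ge n_0$, every offline plan for $\mathcal H_n$ with $\bar b\le c\sqrt n$ has $\bar e\ge c\log n$.*

*Proof.* See Appendix B. ∎

The budget in Theorem 1 lets each obstacle cross a constant fraction of the obstacle field, and the designer knows every task. A logarithmic detour still remains.

### B. Online Environment Optimization

**Theorem 2.** *Let $n\ge n_0$.*

*(a) For every instance with $n$ agents and every $B\ge B_0$, there is a plan with $\bar b\le B$ and*
$$\bar e\le C\Big(\sqrt{\log n}+\frac{\log n}{B}\Big).$$

*(b) Every plan for $\mathcal H_n$ satisfies*
$$\bar e\ge c\Big(\sqrt{\log n}+\frac{\log n}{1+\bar b}\Big).$$
*If the obstacles of $\mathcal H_n$ are deleted, every plan still has $\bar e\ge c\sqrt{\log n}$.*

*Proof.* See Appendix B. ∎

Theorem 2 shows that the worst-case detour is inversely proportional to the budget until the budget reaches order $\sqrt{\log n}$. Beyond that point the agents themselves are the limiting obstacles.

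**Corollary 1.** *Over instances with $n$ agents and no obstacles, the worst-case difference between the optimal total distance and $\sum_i\|s_i-d_i\|$ is $\Theta(n\sqrt{\log n})$.*

**Corollary 2.** *For $n\ge n_0$ and $0\le\beta\le\log n$, the worst-case optimal value of $\bar e+\beta\bar b$ over instances with $n$ agents is $\Theta(\sqrt{(1+\beta)\log n})$.*

*Proof.* See Appendix D. ∎

Corollary 2 gives the worst-case order of the regularized objective proposed in [1], when both of its terms are measured by distance.

## IV. Detour of Prioritized System

A high-priority agent needs a nearly straight route. It must also be spared from stepping aside for the many agents below it. Both can be arranged for all ranks in one plan.

**Theorem 3.** *For every instance and every $B\ge1$, there is a randomized plan that returns all obstacles to their initial positions and satisfies*
$$\mathbb E\,b_j\le CB,\qquad \mathbb E\,e_i\le C\Big(\sqrt{\log(i+1)}+\frac{\log(i+1)}{B}\Big)$$
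*for all $i$ and $j$.*

*Proof.* See Appendix C. ∎

These bounds do not depend on $n$, on $m$, or on the lengths of the trips. For any nonnegative weights $\rho_i$ and $\beta_j$, some realization satisfies the corresponding bound on $\sum_i\rho_ie_i+\sum_j\beta_jb_j$.

**Corollary 3.** *If $B\ge1$ and $C_1\le C_2\le\cdots$ are feasible in Problem 2, then $C_k\ge c(\sqrt{\log k}+(\log k)/B)$ for every $k\ge n_0$.*

*Proof.* See Appendix D. ∎

**Remark 1.** The upper bounds also apply to translating bodies of any shape, provided that they are enclosed in unit discs satisfying Assumption 1. For discs of radius $r$, all lengths scale by $r$.

## V. Methodology

Random lines of density $\mu$ carry routes whose detour is about $1/\mu$ for each doubling of distance. For large $\mu$, there is no room to keep all these lines clear at once. We therefore send the agents one at a time in order of direction, and keep only nearly parallel lines clear. Each disc then steps aside about $\mu$ times. Agents pay this cost too, which leads to the balance between $\mu$ and $(\log n)/\mu$.

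### A. Parking

Fix a large constant $G$ divisible by $6$. The *blocks* are the half-open squares of the grid $G\mathbb Z^2$. The *aisles* are the lines $x\in6\mathbb Z$ and $y\in G\mathbb Z$. The *pockets* are the points with
$$x\in6\mathbb Z+\{2,4\},\qquad y\in2\mathbb Z\setminus G\mathbb Z.$$
Pockets are at least $2$ from one another and from all aisles, including block boundaries.

Suppose that all discs are in pockets. Any one of them can move horizontally to its aisle and then to any empty pocket without collision. The length of this move is at most a constant times the distance between the two pockets.

Color a pocket red or blue according to the parity of $(x+y)/2$. Pockets of one color are at least $2\sqrt2$ apart, and each block has $P=(G/6)(G/2-1)$ of each color. A block contains at most $(G+4)^2/(4\pi)$ points that are pairwise at least $4$ apart. Since $12/(4\pi)<0.96$, we may choose $G\ge24$ so that this number is at most $0.96P$.

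**Lemma 1.** *The discs can move without collision, each by $O(1)$, from their initial positions to distinct red pockets in their own blocks. The same holds for the final positions $d_i,o_j$ and the blue pockets.*

*Proof.* See Appendix C. ∎

Give each disc a red and a blue *token*. Their *homes* are the two pockets given by Lemma 1. Tokens reserve distinct pockets, and they may be moved to pockets of either color. A disc sits at its red token before its trip and at its blue token afterwards. When that token moves, the disc follows it through the aisles.

### B. Opening and Closing Lines

A *square of order $k$* is a half-open square of the grid $2^kG\mathbb Z^2$. Fix a finite set $\mathcal L$ of lines. Call a square of order $k$ *heavy* if it meets more than $2^k/200$ of them. The *active squares* are the maximal squares that have a heavy child.

Active squares are disjoint. They are not heavy, and they cover every block met by $\mathcal L$. A line meets at most $2\cdot2^k$ blocks in a square of order $k$. Hence at least $99\%$ of the blocks of an active square meet no line. The tokens with homes in that square need at most $96\%$ of its pockets, so they fit in those blocks.

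We say that a placement *clears* $\mathcal L$ if each token whose home is in an active square lies in a block of that square met by no line, and all other tokens are at home. Every token is then at least $2$ from every line of $\mathcal L$.

**Lemma 2.** *Let $\mathcal L^+=\mathcal L\cup\{\ell\}$. A placement that clears either set can be changed into one that clears the other. A token moves only if its home is in an active square of $\mathcal L^+$ that meets $\ell$. If that square has order $k$, the token travels $O(2^k)$.*

*Proof.* See Appendix C. ∎

### C. Routes and Schedule

Let $\lambda$ be the motion-invariant measure on lines: Lebesgue measure in direction and signed distance from the origin. Let $\varepsilon>0$ be a small constant, fixed in Appendix C. Let $\theta_i\in[0,\pi)$ be the direction of a line through $s_i$ and $d_i$.

For each *level* $j\ge0$ with $2^j\le B$, sample a Poisson line process of intensity $\varepsilon2^j\lambda$. Put $n_j=2^{4^j}$. A level-$j$ line is *retained* unless it passes within $2^j$ of the start or destination of an agent of rank at most $n_j$. This protects important agents from the dense levels.

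Each agent $A_i$ also has *private lines* of direction $\theta_i$. Their offsets from $s_i$ form a Poisson process of rate $\varepsilon/i^2$. All processes are independent. The lines *available* to $A_i$ are its private lines and, for each level $j$, the level-$j$ lines making an angle at most $4^{-j}$ with $\theta_i$.

Choose coordinates with $s_i=(0,0)$ and $d_i=(D,0)$. For $x\ge0$, let $f(x)$ be the minimum of $p+qx$ over retained available lines $y=p+qx$ with $p>0$ and $0<q\le1$. Define $g$ in the same way after reflecting $x$ to $D-x$. Let $h$ be the least positive height of a private line. The *route* of $A_i$ is the graph of
$$y(x)=\min\{f(x),\,g(D-x),\,h\},\qquad0\le x\le D.$$
Almost surely it uses finitely many lines.

The plan has three stages.

1. Move all discs to their red homes by Lemma 1.
2. Take the agents in increasing order of $\theta_i$. For $A_i$, clear the set of lines that are available to $A_i$ and used by some route. Pass from one set to the next by Lemma 2, first removing lines and then adding lines. The agent goes through the aisles to the first aisle point on its route. It follows the route to the last aisle point, and goes through the aisles to its blue token. If $D\le2G$, it uses only the aisles.
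3. Remove all lines, which returns every token home. Move each obstacle to its blue token. Reverse the second motion of Lemma 1.

The faces of the aisle grid have diameter less than $2G$. So if $D>2G$, the two aisle points in stage 2 exist and are within $2G$ of the ends of the route. Every stage is collision-free by construction.

## VI. Conclusion

For separated unit discs under centralized control in the plane, we determined the worst-case trade-off between obstacle travel and mean detour up to constant factors. We also determined the order of the price of collision avoidance and of the best expected guarantee at each priority rank.

Our plans send agents one at a time and use the surrounding plane freely. We make no claim about arrival times, fixed walls or decentralized planners. We also leave open whether a single deterministic plan can meet all the bounds of Theorem 3 at once.

## Appendix A: Proof of Proposition 1

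Call the discs in the hypothesis *blockers*. We divide time locally into about $B$ periods of comparable traffic. Each blocker is almost still in half of them, so it leaves a hole in the traffic of those periods. We show that nearly straight paths cannot produce so many holes.

Put
$$R_0=1,\quad R_1=\nu^5,\quad M=\nu^6,\quad R_2=\nu^7,\quad L=\nu^8,\quad\delta=c_2/B.$$
Suppose that the travelers have mean detour at most $c_1\delta\log N$. We derive a contradiction for small absolute constants $c_1,c_2\in(0,1)$. Implied constants do not depend on $c_1$ or $c_2$, and $\nu$ is taken large after both are fixed.

**Step 1: Tracks.** Traveler $i$ starts at abscissa $a_i$. Its straight path is the graph of an affine function $\ell_i$, with slope $q_i\in[0,1)$ and unit direction $v_i$. For each integer $x\in[a_i,a_i+16N]$, let $y_i(x)$ be its ordinate when it first reaches abscissa $x$. Interpolate linearly to obtain its *track*, and put $z_i=y_i-\ell_i$.

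The *excess* of a piece of trajectory is its length minus the component of its displacement along $v_i$. Excess is nonnegative and additive, and its total is $e_i$. Between the first visits to abscissas $x$ and $x+1$, the displacement is $\xi=(1,q_i+z_i')$. The excess of this piece is therefore at least
$$\|\xi\|-\xi\cdot v_i=\frac{(\xi\times v_i)^2}{\|\xi\|+\xi\cdot v_i}\gtrsim\min\{z_i'^2,|z_i'|\}.\tag{1}$$
Let $\zeta_i(x)=\int_{a_i}^xz_i'\,\mathbf 1[|z_i'|\le1]$. By (1) and Hardy's inequality,
$$|z_i-\zeta_i|\lesssim e_i,\qquad\int\frac{\zeta_i(x)^2}{(x-a_i)^2}\,dx\le4\int\zeta_i'^2\lesssim e_i.\tag{2}$$

**Step 2: A scale and a window.** A *slab* is an interval $[X,X+L]$ with $X\in L\mathbb Z\cap[0,N)$. A *scale* is a power of two $s\in[\nu^9,N]$. A slab has scale $s$ for traveler $i$ if $s\le X-a_i<2s$. Such a slab is *good* for $i$ if

- $e_i\le\nu$;
- the excess between the first visits to $X$ and $X+L$ is at most $\delta L/s$; and
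- $\int_X^{X+L}\zeta_i^2\le\delta sL$.

Otherwise it is *bad*. Give a slab of scale $s$ the weight $L/s$. The bad slabs of $i$ have total weight $O(e_i/\delta)$. For $e_i\le\nu$, this follows from additivity of excess and (2). For $e_i>\nu$, it holds because the total weight of all slabs is $O(\log\nu)$.

Tile $[0,N)^2$ by *windows* $Z=[X,X+L)\times[Y,Y+L)$. A square of side $t\ge3$ contains at most $t^2$ disc centers. So at least a $1/512$ fraction of the windows initially contain at least $L^2/512$ blockers. Call these windows *rich*.

The *cohort* of $(s,Z)$ consists of the travelers with $s\le X-a_i<2s$ and $|\ell_i(X)-Y|\le3L$. Let $\mathrm{bad}(s,Z)$ count the members for which the slab of $Z$ is bad. A given traveler and slab occur in $O(1)$ cohorts. Therefore
$$\sum_{s,Z}\frac Ls\,\mathrm{bad}(s,Z)\lesssim c_1N^2\log N.$$
There are $\Omega((N/L)^2\log N)$ pairs $(s,Z)$ with $Z$ rich. Fix one for which
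$$\mathrm{bad}(s,Z)\lesssim c_1sL.\tag{3}$$

From now on, $x$ lies in the slab of $Z$. Put $\alpha=\sqrt{\delta/s}$ and $w=\sqrt{\delta s}$. Then
$$\alpha w=\delta,\qquad\nu^{-6}\le\alpha\le\nu^{-4},\qquad\nu\le w\le R_1.$$
Each good member of the cohort satisfies
$$|z_i'|\le1,\qquad\int_X^{X+L}z_i'^2\lesssim\alpha^2L,\qquad|z_i|\lesssim w.\tag{4}$$
The first two bounds follow from (1), since $\delta L/s\le1/\nu$. For the third, $|\zeta_i|\le w$ somewhere in the slab, $|z_i-\zeta_i|\lesssim\nu$, and $z_i$ varies by $O(\alpha L)=O(w)$ across the slab.

The cohort comes from $s/8$ consecutive columns of starts, so it has $O(sL)$ members. Each slope occurs in $s/(8\nu^6)$ of these columns. Within a column, the lines $\ell_i$ have vertical spacing $8$. Hence, for all $x,y$, all $R\ge1$, and every interval $V$ of length at least $\alpha$,
$$\#\{\text{good }i:\ |y_i(x)-y|\le R,\ q_i\in V\}\lesssim s(R+w)|V|.\tag{5}$$

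There is also a lower count. For $(x,y)\in Z$, each of the $s/8$ columns contains $\Omega(R_2)$ starts with $|\ell_i(x)-y|\le R_2/4$, since the required starting ordinates lie in $[-4N,4N)$. These travelers belong to the cohort. Thus
$$\#\{i\text{ in the cohort}:\ |\ell_i(x)-y|\le R_2/4\}\gtrsim sR_2.\tag{6}$$

**Step 3: Dividing time.** The *passage* of a good member is the closed time interval between its first visits to $X$ and $X+L$. During its passage it travels $O(L)$ and stays within $O(L)$ of $Z$. Discs cannot overlap, so any instant belongs to $O(L^2)$ passages.

Sort the good members by the starting times of their passages. Mark the starting time of every $\lceil sL\nu^{-1/2}\rceil$-th member. The marks divide time into $O(\nu^{1/2})$ intervals, called *ticks*.

Remove the bad members and all members whose passage contains a mark. Since $s\ge\nu L$, (3) shows that the number removed is
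$$O(c_1sL+\nu^{1/2}L^2)=O\big((c_1+\nu^{-1/2})sL\big).\tag{7}$$
Each remaining passage lies in a single tick. We identify a tick with its set of remaining members, which has size $O(sL\nu^{-1/2})$.

**Step 4: Fluctuations of traffic.** Let $\Lambda_R(y)=R^{-1}(1-|y|/R)_+$. This is a probability density whose Fourier transform takes values in $[0,1]$. Define
$$\eta_0=\Lambda_{1/4},\qquad\eta_1=\eta_0*\Lambda_{R_1},\qquad\eta_2=\eta_1*\Lambda_{R_2}.$$
For a set $\mathcal A$ of remaining members, its traffic density at resolution $k$ is
$$F_k^{\mathcal A}(x,y)=\frac1s\sum_{i\in\mathcal A}\eta_k(y-y_i(x)).$$
The kernel $\kappa_k=\eta_k*\eta_k$ is an even probability density, bounded by $O(1/R_k)$ and supported in $[-3R_k,3R_k]$. Put $\Gamma_0=w$ and $\Gamma_1=\Gamma_2=1$. For $|V|\ge\alpha$, (5) gives
$$\sum_{j\in\mathcal A:\,q_j\in V}\kappa_k(y-y_j(x))\lesssim\Gamma_ks|V|.\tag{8}$$

**Lemma 3.** *For every such set $\mathcal A$, every subinterval $J$ of the slab, and $k\in\{0,1\}$,*
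$$\|F_k^{\mathcal A}-F_{k+1}^{\mathcal A}\|^2_{L^2(J\times\mathbb R)}\lesssim\frac1s\sum_{i\in\mathcal A}\Big[\Gamma_k\int_J\Big(\alpha+\frac{z_i'^2}{\alpha}\Big)+\sqrt\alpha\,|J|+R_{k+1}\log\nu\Big].$$

*Proof.* Write $R=R_{k+1}$, $\psi=\kappa_k-\kappa_{k+1}$ and $\kappa=\kappa_k+\kappa_{k+1}$. Apply Plancherel's theorem in $y$, with $(1-t)^2\le1-t^2$ for $t\in[0,1]$. The left side is at most
$$\|F_k^{\mathcal A}\|^2-\|F_{k+1}^{\mathcal A}\|^2=\frac1{s^2}\sum_{i,j\in\mathcal A}\int_J\psi(y_i-y_j)\,dx.\tag{9}$$
For fixed $i$, the indices $j$ with $|q_i-q_j|\le\alpha$ contribute $O(\Gamma_ks\alpha|J|)$ to the sum, by (8).

For any other pair, set
$$\Delta=y_i-y_j,\quad q=q_i-q_j,\quad u=\frac{z_i'-z_j'}q,\quad\sigma=\sqrt{\alpha/|q|}\le1.$$
Then $\Delta'=q(1+u)$. Since $\kappa$ has integral $2$, the chain rule gives $\int_J\kappa(\Delta)(1+u)\le2/|q|$. Using $1\le2(1+u)+u^2$, we obtain
$$\int_J\kappa(\Delta)\le\frac4{|q|}+\int_J\kappa(\Delta)u^2.$$
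Let $\Psi(t)=\int_{-\infty}^t\psi$. It satisfies $|\Psi|\le1$ and vanishes outside $[-3R,3R]$. The chain rule also gives
$$\int_J\psi(\Delta)=\frac{[\Psi(\Delta)]_{\partial J}}q-\int_J\psi(\Delta)u.$$
As $|\psi|\le\kappa$ and $|u|\le\sigma+u^2/\sigma$, it follows that
$$\int_J\psi(\Delta)\le\frac{\big|[\Psi(\Delta)]_{\partial J}\big|}{|q|}+\frac{4\sigma}{|q|}+\frac2\sigma\int_J\kappa(\Delta)u^2.\tag{10}$$

Only pairs with $|\Delta|\le3R$ somewhere on $J$ contribute to (9). We sum (10) over such pairs with $\gamma<|q|\le2\gamma$, where $\gamma=\alpha,2\alpha,4\alpha,\dots$ is at most $1$.

- For fixed $i$, the first term is nonzero for $O(sR\gamma)$ indices $j$, by (5). Its sum is $O(sR)$.
- By (4), each pair has $|\Delta|\lesssim R+\gamma|J|$ at the left end of $J$. For fixed $i$, (5) therefore bounds the sum of the second term by $O(s(R+\gamma|J|)\sqrt{\alpha/\gamma})$.
- In the third term, use $u^2\le2(z_i'^2+z_j'^2)/\gamma^2$, symmetry in $i$ and $j$, and (8). The sum over all pairs is $O(\Gamma_ks(\alpha\gamma)^{-1/2}\sum_i\int_Jz_i'^2)$.

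Summing over the $O(\log\nu)$ values of $\gamma$ and dividing by $s^2$ proves the lemma. ∎

We also need to know that a single tick rarely dominates the traffic. With the sum taken over ticks,
$$\sum_T\|F_2^T\|^2_{L^2}=\frac1{s^2}\sum_T\sum_{i,j\in T}\int\kappa_2(y_i-y_j)\,dx\lesssim L^2\nu^{-1/4}.\tag{11}$$
To prove this, fix $i\in T$. The indices $j$ with $|q_i-q_j|\le\nu^{-1/4}$ contribute $O(sL\nu^{-1/4})$, by (8). For any other $j$, (4) shows that $|y_i-y_j|\le3R_2$ on a set of length $O(R_2\nu^{1/4})$. Such an index contributes $O(\nu^{1/4})$, and there are $O(sL\nu^{-1/2})$ of them in $T$. Summing over the $O(sL)$ choices of $i$ gives (11).

**Step 5: Usable cells.** Tile $Z$ by *cells* of side $M$. For a cell $Q$, let $Q^*$ be the concentric square of side $3M$. Let $f_T(Q)$ be the value of $F_2^T$ at the center of $Q$.

We have $|\eta_2'|\lesssim R_2^{-2}$ and $|y_i'|\le2$. By (5), this gives $\sum_T|\nabla F_2^T|\lesssim1/R_2$. Hence, if $Q^*\subset Z$,
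$$\sum_T|F_2^T-f_T(Q)|\lesssim M/R_2=1/\nu\quad\text{on }Q^*.\tag{12}$$

Call $Q$ *usable* if it has the following four properties, where $c_0$ is a small absolute constant.

1. It initially contains at least $M^2/1024$ blockers.
2. $Q^*\subset Z$.
3. $f_T(Q)\le\nu^{-1/10}$ for every tick $T$.
4. $\sum_Tf_T(Q)\ge c_0$.

Since $Z$ is rich, at least a $1/1024$ fraction of the cells have property 1. Property 2 fails for an $O(M/L)$ fraction. If property 2 holds and property 3 fails, (12) shows that $Q$ contributes $\Omega(M^2\nu^{-1/5})$ to (11). This happens for an $O(\nu^{-1/20})$ fraction.

For property 4, consider the members counted by (6) at the center of $Q$. We have $\eta_2\ge1/(4R_2)$ on $[-R_2/2,R_2/2]$. So property 4 holds, for a suitable $c_0$, unless more than half of these members were removed. Each member is counted for $O(LR_2/M^2)$ cells. By (6) and (7), property 4 fails for an $O(c_1+\nu^{-1/2})$ fraction of the cells.

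Fix $c_1$ small enough that at least a $1/2000$ fraction of the cells are usable.

**Step 6: Blockers leave holes.** Put $K=\lceil8B\rceil$. For large $\nu$ we have $\nu^{-1/10}\le c_0/(2K)$. For each usable cell $Q$, greedily group consecutive ticks into $K$ disjoint *epochs* $I$ with
$$\frac{c_0}{2K}\le f_I(Q):=\sum_{T\subset I}f_T(Q)\le\frac{c_0}K.$$
Properties 3 and 4 make this possible. Any leftover ticks are ignored. The epochs depend on $Q$.

A blocker travels more than $1/4$ in at most $4B\le K/2$ of these epochs. Take a blocker that starts in $Q$ and an epoch $I$ in which it travels at most $1/4$. Let $p$ be its position at the beginning of $I$.

Within the slab, each vertex of a track of $I$ is an actual position of that traveler during $I$. It is therefore at least $7/4$ from $p$. By (4), each point of the track is within $\sqrt5/2$ of a vertex. So the track stays more than $1/2$ from $p$, and $F_0^I$ vanishes on the disc of radius $1/4$ about $p$.

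This disc lies in $Q^*$, because $B+1\le M$. For a fixed epoch, different blockers give disjoint discs. Summing over usable cells and their epochs, we obtain
$$S:=\sum_{Q,I}\int_{Q^*}\big(F_0^I-f_I(Q)\big)^2\gtrsim\frac{L^2}{M^2}\cdot M^2\cdot K\cdot\frac1{K^2}\gtrsim\frac{L^2}B.\tag{13}$$

**Step 7: The contradiction.** We bound $S$ from above using
$$F_0^I-f_I(Q)=(F_0^I-F_1^I)+(F_1^I-F_2^I)+(F_2^I-f_I(Q)).$$

For the first difference, let $J$ be the horizontal projection of $Q^*$. Let $\mathcal A$ consist of the members of $I$ whose tracks come within vertical distance $2R_1$ of $Q^*$ over $J$. No other member affects $F_0^I$ or $F_1^I$ on $Q^*$. In each column of cells, a given track belongs to $\mathcal A$ for $O(1)$ pairs $(Q,I)$. There are $O(sL)$ tracks, so Lemma 3 and (4) give
$$\sum_{Q,I}\int_{Q^*}(F_0^I-F_1^I)^2\lesssim L\Big(w\alpha L+\sqrt\alpha L+\frac LMR_1\log\nu\Big)\lesssim L^2\Big(\delta+\frac{\log\nu}\nu\Big).$$

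For the second difference, Cauchy–Schwarz gives, for each $Q$,
$$\sum_I(F_1^I-F_2^I)^2\lesssim\nu^{1/2}\sum_T(F_1^T-F_2^T)^2.$$
The squares $Q^*$ have bounded overlap. Applying Lemma 3 to each tick on the whole slab, we get
$$\sum_{Q,I}\int_{Q^*}(F_1^I-F_2^I)^2\lesssim\nu^{1/2}L\big(\sqrt\alpha L+R_2\log\nu\big)\lesssim L^2\nu^{-1/2}\log\nu.$$

By (12), the third difference contributes $O(L^2/\nu^2)$. Comparing these bounds with (13) gives
$$\frac1B\lesssim\frac{c_2}B+\nu^{-1/2}\log\nu.$$
Since $B\le10\log\nu$, this is false when $c_2$ is small and $\nu$ is large. The proposition follows with $c=c_1c_2$. ∎

## Appendix B: Proof of Theorems 1 and 2

**Residents as blockers.** Consider $\mathcal H_n$, with or without its obstacles. Detours are nonnegative, and both travelers and residents make up a constant fraction of the agents. So each group has mean detour $O(\bar e)$.

At least half of the residents therefore travel at most $B=C(1+\bar e)$. If $B\le\log N$, Proposition 1 gives $\bar e(1+\bar e)\gtrsim\log n$. Otherwise $1+\bar e\gtrsim\log n$. In both cases, for large $n$,
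$$\bar e\gtrsim\sqrt{\log n}.\tag{14}$$

**Obstacles as blockers.** At least half of the obstacles travel at most $B=1+2\bar b$. If $B\le\log N$, Proposition 1 gives $\bar e\gtrsim(\log n)/(1+\bar b)$. Otherwise this bound follows from (14). This proves Theorem 2(b).

**Offline plans.** Choose $c$ so that $c\sqrt n\le N/100$. At most $10\%$ of the obstacles travel more than $N/10$. For large $N$, over $60\%$ start more than $N/10$ from the boundary of $[0,N)^2$. So at least half are in this square when the agents begin to move, and they do not move again. Proposition 1, applied from that time with $B=1$, proves Theorem 1.

**Upper bound.** Let $C$ be the constant of Theorem 3, and put $B_0=3C$. For $B\ge B_0$, apply Theorem 3 with parameter $B/(3C)$. By Markov's inequality, each of the events $\bar b>B$ and $\bar e>3\,\mathbb E\,\bar e$ has probability at most $1/3$. A realization outside both events proves Theorem 2(a). ∎

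## Appendix C: Proof of Theorem 3

**Proof of Lemma 1.** Contract the disc centers in each block toward the center of that block, with a common ratio $t$ decreasing from $1$ to $0.9$. If $p,p'$ lie in blocks with centers $a,a'$, then $(p-p')\cdot(a-a')\ge0$. Hence
$$\|t(p-p')+(1-t)(a-a')\|\ge t\|p-p'\|\ge3.6.$$
After the contraction, every center is at least $1$ from its block boundary.

In each block, assign the discs to distinct red pockets so as to minimize the sum of squared distances. Move them simultaneously by linear interpolation. If the contracted positions $p,p'$ are assigned to $z,z'$, optimality under exchange gives $(p-p')\cdot(z-z')\ge0$. Their squared distance at time $t\in[0,1]$ is then at least $8((1-t)^2+t^2)\ge4$. Discs in different blocks stay at least $2$ apart, because each stays at least $1$ from its block boundary. The argument for blue pockets is the same. ∎

**Proof of Lemma 2.** Every active square of $\mathcal L$ lies in an active square of $\mathcal L^+$. An active square of $\mathcal L^+$ that misses $\ell$ is also active for $\mathcal L$, and it meets the same lines. So changes are needed only in the active squares $Q$ of $\mathcal L^+$ that meet $\ell$.

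In a placement that clears either set, the tokens in $Q$ are exactly those with homes in $Q$. A target placement exists by the count in Section V-B. Repeatedly move a token whose target is free. When only cycles remain, break one by moving one of its tokens to a spare pocket of $Q$. Each token moves at most twice, between pockets of $Q$. ∎

**Cost of stepping aside.** A square of order $k$ has diameter $D_k=\sqrt2\,G2^k$. The number of lines available to a given agent that meet this square is Poisson, with mean at most
$$\varepsilon D_k\Big(1+\sum_{j\ge0}2^j\cdot2\cdot4^{-j}\Big)=5\varepsilon D_k.$$
Fix $\varepsilon$ so that this is at most $2^k/1000$. A square of order $k$ with a heavy child meets more than $2^k/400$ lines. By the Poisson tail bound, the available lines together with any one further line exceed this threshold with probability $O(\exp(-c2^k))$.

The directions for which a level-$j$ line is available form an arc modulo $\pi$. A private line is available for one turn. Each line is therefore added or removed at most four times. At each such change, the set $\mathcal L^+$ consists of lines available to a single agent: the previous agent for a removal, and the next agent for an addition. These at most four agents are determined by the line and the process it belongs to. They do not depend on the other random lines.

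We use Mecke's formula [17, Thm. 4.1]. For a Poisson process $\Pi$ of intensity $\mu$ and measurable $H\ge0$, it states that
$$\mathbb E\sum_{\ell\in\Pi}H(\ell,\Pi)=\int\mathbb E\,H(\ell,\Pi\cup\{\ell\})\,d\mu(\ell).$$

Fix a token. Let $W$ be its total travel and $Q_k$ the square of order $k$ containing its home. Put $\mu_k=1+\sum_j2^j$, where the sum is over the levels that can have a retained line meeting $Q_k$. The retained and private lines meeting $Q_k$ have total intensity $O(2^k\mu_k)$, since $\sum_ii^{-2}<\infty$.

By Lemma 2, each move of the token can be charged, at cost $O(2^k)$, to a change of a line that meets some $Q_k$ while $Q_k$ has a heavy child for $\mathcal L^+$. Enlarging $\mathcal L^+$ to all lines available to the corresponding agent and applying Mecke's formula gives
$$\mathbb E\,W\lesssim\sum_{k\ge1}4^k\mu_k\exp(-c2^k).\tag{15}$$

We always have $\mu_k\lesssim B$. All other motion of an obstacle has length $O(1)$, so $\mathbb E\,b_j\lesssim B$.

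For a token of $A_i$, the square $Q_k$ contains $s_i$ or $d_i$. A retained level-$j$ line can therefore meet it only if $n_j<i$ or $2^j\le D_k$. Thus $\mu_k\lesssim\sqrt{\log(i+1)}+2^k$, and (15) gives
$$\mathbb E\,W\lesssim\sqrt{\log(i+1)}.\tag{16}$$

**Length of the route.** Use the coordinates of Section V-C for $A_i$. For lines $y=p+qx$ with $|q|\le1$,
$$d\lambda=(1+q^2)^{-3/2}\,dp\,dq\ge\tfrac13\,dp\,dq.$$
Put $x_j=144n_j^4$. Fix a level $j$ and $x\ge x_j$, and let $t=\sqrt{x/2^j}$. Then $t/x\le4^{-j}$ and $t\ge12n_j2^j$.

Every level-$j$ line with $0<q\le t/x$ is available. For each such slope, the intercepts that are not retained have measure at most $6n_j2^j\le t/2$. So for $u\ge1$, the expected number of retained level-$j$ lines with $0<p\le ut$ and $0<q\le t/x$ is at least
$$\frac{\varepsilon2^j}3\cdot\frac{ut}2\cdot\frac tx=\frac{\varepsilon u}6.$$
It follows that $\mathbb P(f(x)>(u+1)t)\le\exp(-\varepsilon u/6)$, and hence $\mathbb E\,f(x)^2\lesssim x/2^j$.

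For $x\ge x_0$, the largest level with $x_j\le x$ satisfies $2^j\gtrsim\min\{B,\sqrt{\log x}\}$. Therefore
$$\mathbb E\,f(x)^2\lesssim x\Big(\frac1B+\frac1{\sqrt{\log x}}\Big),\qquad x\ge x_0.\tag{17}$$
The same bound holds for $g$. Since $f$ and $g$ are increasing, $\mathbb E[y(0)+y(D)]\lesssim1$. The height $h$ is exponential with mean $i^2/\varepsilon$, so $\mathbb E\,h^2\lesssim i^4$.

Where the route follows $f$, its intercept is positive, so its slope is at most $\min\{1,f(x)/x,h/x\}$. The part that follows $g$ is symmetric, and the remaining part is horizontal. The route exceeds length $D$ by at most $\int_0^Dy'^2$. Put $x_*=\max\{x_0,i^4\}$. By (17),
$$\mathbb E\int_0^Dy'^2\lesssim1+\int_{x_0}^{x_*}\Big(\frac1B+\frac1{\sqrt{\log x}}\Big)\frac{dx}x+\int_{x_*}^\infty\frac{i^4}{x^2}\,dx\lesssim\sqrt{\log(i+1)}+\frac{\log(i+1)}B.$$

**Total detour.** Let $W$ and $W'$ be the total travel of the two tokens of $A_i$. These quantities also bound the distances of the tokens from their homes. Accounting for parking, stepping aside, the two aisle connections and the route, we get
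$$e_i\lesssim1+W+W'+y(0)+y(D)+\int_0^Dy'^2.$$
This also holds when $D\le2G$. Taking expectations and using (16) completes the proof. ∎

## Appendix D: Proof of Corollaries 1–3

**Corollary 1.** The upper bound is Theorem 2(a) with $B=B_0+\log n$. The lower bound is the last statement of Theorem 2(b).

**Corollary 2.** Apply Theorem 3 with $B=\max\{1,\sqrt{(\log n)/(1+\beta)}\}$. Then $\mathbb E[\bar e+\beta\bar b]\lesssim\sqrt{(1+\beta)\log n}$, and some realization does at least as well.

For the lower bound, use $\mathcal H_n$. The case $\beta\le1$ follows from (14). Let $1\le\beta\le\log n$. If $\bar b\le1$, Theorem 2(b) gives $\bar e\gtrsim\log n\ge\sqrt{\beta\log n}$. Otherwise it gives
$$\bar e+\beta\bar b\gtrsim\frac{\log n}{\bar b}+\beta\bar b\ge2\sqrt{\beta\log n}.$$

**Corollary 3.** On $\mathcal H_k$, the assumed plan has $\mathbb E\,\bar e\le C_k$ and $\mathbb E\,\bar b\le B$. Jensen's inequality gives $\mathbb E[1/(1+\bar b)]\ge1/(1+B)$. Taking expectations in Theorem 2(b) proves the claim. ∎
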